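# Entropy Loss and the Tightness of Value-Function Approximations for POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper bounds for partially observable Markov decision processes (POMDPs) are commonly computed by writing each posterior belief as a convex combination of stored beliefs. The entropy-based tighter informed bound (ETIB) picks the combination of largest average entropy, a heuristic that comes with no error guarantee. We prove that the entropy lost by these combinations bounds the error on every POMDP, and that even optimal combinations can incur this loss in full. As a consequence, entropy weights on an explicit set of $(45\sqrt\tau/\varepsilon)^{n-1}$ beliefs have normalized error at most $\varepsilon$ on every POMDP with $n$ states and effective horizon $\tau$. This halves the horizon exponent of the classical grid bound. For small $\varepsilon$, it is optimal up to the constant 45 among all point sets that do not depend on the rewards.

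## 1 Introduction

Certifying that a POMDP policy is nearly optimal requires an upper bound on the optimal value. Most such bounds store values for a finite set of beliefs and replace every posterior by a convex combination of these beliefs [8, 12]. Every combination gives a sound bound, but some give much tighter bounds than others.

Krale, Koops, Junges, Simão and Jansen [10] study three choices. Their *tighter informed bound* (TIB) uses the combination that reveals the state with a delay of two steps. The *optimized* variant (OTIB) searches for the best combination in every iteration, which is expensive. The *entropy-based* variant (ETIB) maximizes average Shannon entropy once, without looking at the rewards. In their experiments, ETIB is almost as tight as OTIB. However, its only guarantee is that it lies between OTIB and the fast informed bound (FIB).

We ask why entropy works. **Does the quantity that ETIB optimizes control its error, and could other weights give a better guarantee?**

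We call the difference between the entropy of a posterior and the average entropy of its replacements the *entropy loss*. We show that the discounted sum of these losses bounds a Kullback–Leibler divergence between the upper bound and the true value. Interpolation errors therefore accumulate like the square root of the horizon, whereas the standard analysis adds them up linearly.

This guarantee cannot be improved by changing the weights. On a family of POMDPs with many components, ETIB and OTIB fail at exactly the same threshold, while weights with a larger loss fail earlier.

The guarantee also determines which beliefs to store. Table 1 gives the resulting sizes.

| Point set | Weights | Number of points | Source |
|---|---|---|---|
| Regular grid | optimal | $\Theta((\tau/\varepsilon)^{d})$ for fixed $d\ge4$ | [12], Theorem 5 |
| Any | sawtooth | at least $(\kappa\tau/\varepsilon)^{d}$ | Theorem 5 |
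| **Square grid** | **maximal entropy** | at most $(45\sqrt\tau/\varepsilon)^{d}$ | Theorem 2 |
| Any reward-independent set | optimal | at least $(\kappa\sqrt\tau/\varepsilon)^{d}$ | Theorem 4 |

*Table 1: Worst-case number of points for a small normalized error $\varepsilon$, with $d+1$ states and $\tau=\gamma/(1-\gamma)\ge1$. The constant $\kappa>0$ is absolute.*

**Contributions.** We give an error guarantee for ETIB, together with a controller that achieves it (Theorem 1), and show that the guarantee is asymptotically exact (Theorem 3). We also determine the optimal size of a reward-independent point set (Theorems 2 and 4) and show that regular grids and sawtooth weights cannot attain it (Theorem 5).

## 2 Problem Setting

Logarithms are natural. We write $h$ for Shannon entropy, $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, and $\mathrm{kl}(u\|v)$ for the divergence between Bernoulli distributions with means $u$ and $v$. We use the data-processing inequality and Pinsker's inequality $\|p-q\|_1^2\le2D(p\|q)$ [5].

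**POMDPs.** A POMDP has states $S=\{1,\dots,n\}$, finitely many actions and observations, transition and observation functions, rewards $R(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$, and an initial belief $b_{\rm init}$. We assume $n\ge2$ and put
$$d=n-1,\qquad \tau=\frac{\gamma}{1-\gamma}.$$

**Beliefs.** A belief is a distribution on $S$, and $R(b,a)=\sum_sb(s)R(s,a)$. After action $a$ in belief $b$, observation $o$ has probability $\Pr(o\mid b,a)$ and leads to the *posterior* $b_{a,o}$. Sums over $o$ omit observations of probability zero. The *unit belief* $\mathbf e_s$ is concentrated on $s$, and its posteriors are called *one-step beliefs*. The set $\mathcal B_1$ consists of $b_{\rm init}$ and the distinct one-step beliefs.

**$Q$-values.** We multiply all values by $1-\gamma$, so that they lie in $[0,1]$. The optimal values satisfy
$$Q^*(b,a)=(1-\gamma)R(b,a)+\gamma\sum_o\Pr(o\mid b,a)\max_{a'}Q^*(b_{a,o},a')$$
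and are convex in $b$. The *error* of an upper bound $Q$ is $\sup_{b,a}\,(Q(b,a)-Q^*(b,a))$.

> **Problem statement.** Bound the error of maximal entropy weights, and determine whether other weights or point sets admit a better bound.

## 3 Prior Methods

We recall the bounds of [10] for general point sets, using their running example.

**Example 1 (Guessing).** The state is uniformly distributed over two possibilities, and observations are uninformative. The agent may guess the state, which pays 1 if correct and leads to a sink. It may instead wait, which flips the state with probability 0.2.

### 3.1 Point Set Bounds

A *point set* is a finite set $\mathcal B$ of beliefs whose convex hull contains every one-step belief, and hence every posterior. For a belief $p$, let $W(p)$ be the set of distributions $w$ on $\mathcal B$ with $\sum_{b'}w(b')b'=p$.

Given nonempty closed sets $W_{b,a,o}\subseteq W(b_{a,o})$, define
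$$HQ(b,a)=(1-\gamma)R(b,a)+\gamma\sum_o\Pr(o\mid b,a)\max_{a'}\min_{w\in W_{b,a,o}}\sum_{b'}w(b')Q(b',a').\tag{1}$$
This is a monotone $\gamma$-contraction on bounded functions. We use three kinds of fixed points.

- $Q_{\rm opt}$ allows all weights. With $\mathcal B=\mathcal B_1$, this is **OTIB**.
- $Q_w$ follows a *rule* $w$, which prescribes one weight function $w_{b,a,o}$ for each posterior.
- $Q_{\rm saw}$ allows all weights supported on the unit beliefs and at most one other point. Here $\mathcal B$ must contain the unit beliefs. The sawtooth bound [8] and the closeness-based bound CTIB [10] use weights of this form.

**FIB** is the rule that uses only unit beliefs. **TIB** gives the one-step belief from state $s$ the weight $b(s)\Pr(o\mid s,a)/\Pr(o\mid b,a)$. A *maximal entropy rule* maximizes $\sum_{b'}w(b')h(b')$ over $W(b_{a,o})$, with ties broken arbitrarily. With $\mathcal B=\mathcal B_1$, this is **ETIB**.

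Convexity gives $HQ^*\ge Q^*$. As in [10], monotonicity then yields *soundness*:
$$Q^*\le Q_{\rm opt}\le Q_w\le 1,\qquad Q_{\rm opt}\le Q_{\rm saw}.$$

### 3.2 The Standard Error Analysis

Suppose that every posterior is replaced by points within $\ell_1$-distance $\delta$. Since $Q^*$ is $\frac12$-Lipschitz, we have $HQ^*-Q^*\le\gamma\delta/2$, so the error is at most $\tau\delta/2$ [12, 18].

The *regular grid* of resolution $m$ consists of the $\binom{m+d}{d}$ beliefs whose entries are multiples of $1/m$. It achieves $\delta=O(n/m)$. Thus $(O(\tau/\varepsilon))^d$ points suffice for error $\varepsilon$.

## 4 Introducing Entropy Loss

We first bound the error of an arbitrary rule, and then construct a point set for which this bound is small.

### 4.1 An Error Bound for Every Rule

**Definition 1.** The *entropy loss* of $w\in W(p)$ is
$$\ell(p,w)=h(p)-\sum_{b'}w(b')h(b')=\sum_{b'}w(b')D(b'\|p).$$

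At each posterior, ETIB minimizes this loss over $\mathcal B_1$. Its loss is therefore at most that of TIB, which is at most the loss $h(p)$ of FIB.

Fix a rule $w$, and let $\sigma(b,a,o)$ be an action attaining the maximum in (1) at $Q_w$. The *chain of the rule* starts at $(b_0,a_0)=(b,a)$ and evolves by
$$o_t\sim\Pr(\cdot\mid b_{t-1},a_{t-1}),\qquad a_t=\sigma(b_{t-1},a_{t-1},o_t),\qquad b_t\sim w_t:=w_{b_{t-1},a_{t-1},o_t}.\tag{2}$$
Let $p_t$ be the posterior that $w_t$ represents.

**Definition 2.** The *total entropy loss* of the rule is
$$J_w(b,a)=\sum_{t\ge1}\gamma^{t+1}\,\mathbb E\,\ell(p_t,w_t).$$

The rule also defines a finite-state controller $\pi$. It stores $(b_t,a_t)$, plays $a_t$, and updates its memory as in (2), using the observations of the real POMDP. If an observation is impossible under the stored belief, it updates arbitrarily. Let $Q^\pi(b,a)$ be its value when the initial state has distribution $b$.

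**Theorem 1.** *For every POMDP, point set, rule $w$ and pair $(b,a)$, we have $Q^\pi(b,a)\le Q^*(b,a)\le Q_w(b,a)$ and*
$$\mathrm{kl}\big(Q_w(b,a)\,\big\|\,Q^\pi(b,a)\big)\le J_w(b,a).$$
*In particular, if all losses along the chain are at most $\iota$, then*
$$Q_w(b,a)-Q^\pi(b,a)\le\sqrt{J_w(b,a)/2}\le\sqrt{\tau\iota/2}.$$

Full proofs are in Appendix A. Intuitively, $Q_w$ is the value of an agent that receives a hint $b_t$ about the state at every step. The controller generates these hints itself, without seeing the state. Each step adds exactly $\ell(p_t,w_t)$ to the divergence between the two processes.

The bound has no further dependence on the numbers of states, actions or observations. In unnormalized units it scales as $\sqrt\iota\,(1-\gamma)^{-3/2}$. Applying Pinsker's inequality separately at each step would give $\sqrt\iota\,(1-\gamma)^{-2}$.

**Running example.** After waiting in the initial belief of Guessing, FIB loses $\ln2\approx0.69$ and TIB loses $\ln2-h(0.8,0.2)\approx0.19$. ETIB keeps the uniform belief and loses nothing. Its chain visits only this belief and the sink, so $J=0$. Hence ETIB is exact at the initial belief for every reward function.

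**Complexity analysis.** Once the bound is known, computing $J_w$ takes one policy evaluation on the same point set:
$$J_w(b,a)=\sum_o\Pr(o\mid b,a)\Big[\gamma^2\ell(b_{a,o},w_{b,a,o})+\gamma\sum_{b'}w_{b,a,o}(b')\,J_w(b',\sigma(b,a,o))\Big].$$

### 4.2 The Square Grid

Entropy is most curved near the boundary of the simplex, so a point set with small loss must be denser there.

**Definition 3.** Let $r>0$ and $M=r\sqrt n$. The *square grid* $\mathcal G_r$ consists of the beliefs
$$b^y=\frac{(y_1^2,\dots,y_n^2)}{\|y\|_2^2},\qquad y\in\mathbb Z_{\ge0}^n\setminus\{0\},\quad \big|\,\|y\|_2-M\,\big|\le\sqrt n.$$

**Theorem 2.** *The square grid has the following properties.*

1. ***Loss:*** *every belief has weights on $\mathcal G_r$ with entropy loss at most $1/r^2$.*
2. ***Size:*** *$|\mathcal G_r|\le(26(r+2))^d$.*
3. ***Tightness:*** *let $\gamma\ge\frac12$, $\varepsilon\le\frac12$ and $r=\sqrt{\tau/2}/\varepsilon$. Then $|\mathcal G_r|\le(45\sqrt\tau/\varepsilon)^d$. On every POMDP with $n$ states and discount factor $\gamma$, a maximal entropy rule on any point set containing $\mathcal G_r$ has error at most $\varepsilon$, and its controller is within $\varepsilon$ of $Q^*$.*

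For the first property, we round each number $M^2p(s)$ to a neighboring perfect square without bias, and then normalize.

**Complexity analysis.** These rounding weights also satisfy the third property. They use at most $n+1$ points and are found by sorting $n$ numbers. Thus, on the square grid, the guarantee requires no linear programs.

## 5 Worst-Case Evaluation

We now test whether these guarantees can be improved.

- **(Q1) Choice of weights.** Can OTIB, or another measure of uncertainty, avoid the entropy loss?
- **(Q2) Choice of points.** Can a smaller point set match the square grid?
- **(Q3) Prior methods.** Do regular grids or sawtooth weights already achieve the same rate?

Throughout, $\kappa=4\cdot10^{-6}$. We have not optimized the constants.

### 5.1 Choice of Weights

We amplify an arbitrary interpolation problem by taking independent copies of it. Let $\mathcal P$ be a finite set of distributions on a finite set $X$ that includes the point masses. Let $\nu$ be a distribution on $\mathcal P$ whose mean $p$ has full support. Let $\ell^*\le\ell(p,\nu)$ be the smallest loss of any weights for $p$ on $\mathcal P$.

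For $\theta>0$, the POMDP $\mathrm{Betting}(k,\theta)$ has states $\mathcal P^k\sqcup X^k$, initial belief $\nu^{\otimes k}$, and one observation. From $z\in\mathcal P^k$, it moves to $x\sim z_1\otimes\dots\otimes z_k$ and stays there. The actions are the sets $L\subseteq X^k$ with $p^{\otimes k}(L)\le e^{-k\theta}$. Action $L$ pays 1 if the state lies in $L$, and 0 otherwise.

**Theorem 3.** *Fix $\mathcal P,\nu,\theta,\gamma$, use the point set $\mathcal B_1$, and evaluate all quantities at the initial belief. Then $Q^*\le e^{-k\theta}$ and $J_{\rm ETIB}=\gamma^2k\ell^*$. As $k\to\infty$:*

1. *If $\theta>\ell^*$, then $Q_{\rm ETIB}\to0$.*
2. *If $\theta<\ell^*$, then $Q_{\rm OTIB}\to\gamma^2$ and*
$$\liminf\frac{\mathrm{kl}(Q_{\rm OTIB}\|Q^*)}{J_{\rm ETIB}}\ge\frac{\theta}{\ell^*}.$$
3. *If $\theta<\ell(p,\nu)$, then $\liminf Q_w\ge\gamma^2$ for all rules that weight the first posterior by $\nu^{\otimes k}$. TIB is such a rule.*

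**Optimal weights can incur the full entropy loss.** By Theorem 1, the ratio in part 2 never exceeds 1. It comes arbitrarily close to 1 as $\theta$ approaches $\ell^*$. So the constant in Theorem 1 cannot be lowered, even if ETIB is replaced by OTIB on the left-hand side.

**Shannon entropy gives the best threshold.** Suppose another heuristic chooses weights $\nu$ with $\ell(p,\nu)>\ell^*$ and is applied to each component. For $\ell^*<\theta<\ell(p,\nu)$, its bound is asymptotically at least $\gamma^2$, while ETIB and the true value tend to 0. This is a statement about thresholds: on individual POMDPs, ETIB need not be the tightest rule.

### 5.2 Choice of Points

The set $\mathcal B_1$ depends on the dynamics but not on the rewards. The next theorem covers every point set chosen in this way.

**Theorem 4.** *Let $n\ge2$, $\gamma\ge\frac12$ and $0<\varepsilon\le1/(96n)$. There are transition and observation functions on $n$ states, with $2^n$ actions and $2^n$ observations, for which the following hold.*

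1. *If $Q_{\rm opt}$ on $\mathcal B$ has error at most $\varepsilon$ for every reward function, then $|\mathcal B|\ge(\kappa\sqrt\tau/\varepsilon)^d$.*
2. *For one fixed reward function and one fixed belief, $Q_{\rm opt}-Q^*\le\varepsilon$ at that belief already requires $|\mathcal B|\ge(\kappa\sqrt\tau)^d$.*

**Entropy weights on the square grid are optimal up to a constant in the base.** By part 2, knowing the rewards does not improve the horizon exponent either.

In the hard instance, weak observations make the belief diffuse slowly. The interpolated bound is convex and piecewise linear, and diffusion across a sharp corner raises its value. An accurate bound can therefore have only shallow corners, so it needs many of them.

### 5.3 Prior Methods

**Theorem 5.** *Let $\gamma\ge\frac12$ and $0<\varepsilon\le1/160$.*

1. ***Regular grids:*** *let $n\ge5$. If $Q_{\rm opt}$ on the regular grid of resolution $m$ has error at most $\varepsilon$ on all POMDPs with $n$ states, then $m\ge\tau/(72\varepsilon)$.*
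2. ***Sawtooth weights:*** *for every $n\ge2$, there is a POMDP with $n$ states on which $Q_{\rm saw}$ has error at most $\varepsilon$ only if $|\mathcal B|\ge(\kappa\tau/\varepsilon)^d$.*

**Both the points and the weights matter.** No choice of weights gives the regular grid the rate of Theorem 2, and no choice of points gives that rate to sawtooth weights. The latter is consistent with the uneven performance of CTIB reported in [10].

## 6 Related Work

The bounds we analyze are due to Krale et al. [10], who prove soundness and orderings between them. Grid bounds go back to Lovejoy [12] and are used in verification [2]. Their standard analysis, like that of point-based value iteration [16], gives a normalized error linear in the horizon. The resulting size $(O(\tau/\varepsilon))^d$ is the best earlier guarantee we know for reward-independent point sets. Point sets adapted to the rewards can exploit polytope approximation of convex bodies [6]; we do not study their dependence on $\varepsilon$.

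McAllester and Singh [13] use divergence and Pinsker's inequality to analyze planning with simplified beliefs. Their divergence bound assumes mixing and carries the unnormalized factor $(1-\gamma)^{-2}$. Kutay et al. [11] bound the loss of controllers built from compressed beliefs under a stability condition. Theorem 1 needs neither assumption.

The ingredients of Theorem 1 are classical. Reading a convex combination as a signal is the splitting lemma of Aumann and Maschler [1], and Yu and Bertsekas [18] use this view for POMDP bounds. Summing divergences before taking a square root appears in work on Bayesian learning [7] and on the variation of martingales [14]. We apply these ideas to the hints implicit in a weight rule.

For a single step, minimizing entropy loss is known as *channel upgrading*. Kartowsky and Tal [9] prove a lower bound of order $N^{-2/d}$ for $N$ points. Ordentlich and Tal [15] achieve average loss $128d\lfloor N^{1/d}\rfloor^{-2}$ for a given distribution of posteriors. Theorem 2 gives loss $O(N^{-2/d})$ for all posteriors at once, with an absolute constant, once $N^{1/d}$ exceeds an absolute constant. Quadratically spaced points also appear in divergence covering [17], for which [4] gives recent bounds. Covering does not require exact convex combinations.

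Finally, Theorem 3 uses the argument of Stein's lemma [5]. Theorem 4 adapts the slope-counting argument behind Alexandrov's maximum principle, together with a volume inequality of the type proved by Carl and Pajor [3].

## 7 Conclusion

The objective of ETIB bounds its error on every POMDP, and optimal weights cannot improve this bound in the worst case. Choosing the points by the same objective reduces the horizon dependence of their number from $\tau^d$ to the optimal $\tau^{d/2}$.

Our results are theoretical, and several hard instances have many actions. Future work could test whether adding points where the total entropy loss is concentrated speeds up practical solvers. The optimal number of points for $\varepsilon$ much larger than $1/n$ also remains open.

## References

1. R. Aumann, M. Maschler. *Repeated Games with Incomplete Information.* MIT Press, 1995.
2. A. Bork, S. Junges, J.-P. Katoen, T. Quatmann. Verification of indefinite-horizon POMDPs. ATVA, 2020.
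3. B. Carl, A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.* 94, 1988.
4. S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
5. T. Cover, J. Thomas. *Elements of Information Theory.* Wiley, 2006.
6. R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
7. O. Gossner, T. Tomala. Entropy bounds on Bayesian learning. *J. Math. Econ.* 44, 2008.
8. M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. *JAIR* 13, 2000.
9. A. Kartowsky, I. Tal. Greedy-merge degrading has optimal power-law. arXiv:1703.04923.
10. M. Krale, W. Koops, S. Junges, T. D. Simão, N. Jansen. Tighter value-function approximations for POMDPs. AAMAS, 2025.
11. E. Kutay, A. Eryilmaz, N. Shroff. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414.
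12. W. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Oper. Res.* 39, 1991.
13. D. McAllester, S. Singh. Approximate planning for factored POMDPs using belief state simplification. UAI, 1999.
14. A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.* 26, 2013.
15. O. Ordentlich, I. Tal. An upgrading algorithm with optimal power law. arXiv:2004.00869.
16. J. Pineau, G. Gordon, S. Thrun. Point-based value iteration: an anytime algorithm for POMDPs. IJCAI, 2003.
17. J. Tang, Y. Polyanskiy. Capacity of noisy permutation channels. arXiv:2111.00559.
18. H. Yu, D. Bertsekas. Discretized approximations for POMDP with average cost. UAI, 2004.

## A Proofs

We first collect some facts about volumes, and then prove the theorems in order.

### A.1 Auxiliary Lemmas

Volumes of sets of beliefs are measured in their first $d$ coordinates. An $\ell_1$-ball of radius $\delta$ then has volume at most $(2\delta)^d/d!$. We also use $n\le2^d$ and
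$$\frac{n^d}{d!}=\prod_{j=1}^d\Big(1+\frac1j\Big)^j\le e^d.\tag{3}$$

**Lemma 1.** *Let $K\subset\mathbb R^d$ be nonempty, compact and convex. Let $\omega=\mathbb E\max_{y\in K}o\cdot y$, where $o$ is uniform on $\{\pm1\}^d$. Then $\operatorname{vol}K\le(2\omega)^d/d!$.*

*Proof.* Let $K'$ be the Minkowski average of the $2^d$ images of $K$ under coordinate sign changes. The Brunn–Minkowski inequality states that $\operatorname{vol}^{1/d}$ is concave under Minkowski averages, so $\operatorname{vol}K'\ge\operatorname{vol}K$. For every sign vector $o$, we have $\max_{y\in K'}o\cdot y=\omega$. Hence $K'$ lies in the $\ell_1$-ball of radius $\omega$. ∎

### A.2 The Error Bound (Theorem 1)

The controller is a policy with first action $a$, so $Q^\pi\le Q^*$. Soundness gives $Q^*\le Q_w$.

**Two processes.** Let $\mathbb P'$ be the law of the POMDP under $\pi$, with $s_0\sim b$. Let $\mathbb P$ be the law of the same process, except that the new memory $b_t=b'$ is drawn with probability
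$$w_t(b')\,\frac{b'(s_t)}{p_t(s_t)}$$
instead of $w_t(b')$. These probabilities sum to 1 because $w_t\in W(p_t)$.

We claim that under $\mathbb P$, the state $s_t$ has distribution $b_t$ given $(o_1,b_1,\dots,o_t,b_t)$. This holds for $t=0$. Suppose it holds for $t-1$. Then $o_t$ has the conditional distribution in (2), and given also $o_t$, the state $s_t$ has distribution $p_t$. In particular, $p_t(s_t)>0$ almost surely. The conditional probability of $(s_t,b_t)=(s,b')$ is then $w_t(b')b'(s)$, which proves the claim.

It follows that $(b_t,a_t)$ is the chain (2) under $\mathbb P$. Unrolling the fixed point equation gives
$$Q_w(b,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_{\mathbb P}R(b_t,a_t)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_{\mathbb P}R(s_t,a_t).$$
Under $\mathbb P'$, the last expression equals $Q^\pi(b,a)$.

**Their divergence.** The pair $(s_T,a_T)$ is a function of
$$(s_0,\dots,s_T,\ o_1,\dots,o_T,\ b_1,\dots,b_{T-1}).$$
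On such sequences of positive $\mathbb P$-probability, the likelihood ratio of $\mathbb P$ to $\mathbb P'$ is $\prod_{t=1}^{T-1}b_t(s_t)/p_t(s_t)$. By the conditional law found above,
$$\mathbb E_{\mathbb P}\ln\frac{b_t(s_t)}{p_t(s_t)}=\mathbb E_{\mathbb P}\sum_{b'}w_t(b')D(b'\|p_t)=\mathbb E_{\mathbb P}\,\ell(p_t,w_t).$$

Now draw $T$ independently with $\Pr(T=t)=(1-\gamma)\gamma^t$, and toss a coin with bias $R(s_T,a_T)$. The coin has mean $Q_w(b,a)$ under $\mathbb P$ and mean $Q^\pi(b,a)$ under $\mathbb P'$. By data processing,
$$\mathrm{kl}(Q_w(b,a)\|Q^\pi(b,a))\le\sum_{t\ge1}\Pr(T\ge t+1)\,\mathbb E_{\mathbb P}\,\ell(p_t,w_t)=J_w(b,a).$$
The final statement follows from $\mathrm{kl}(u\|v)\ge2(u-v)^2$ and $\sum_{t\ge1}\gamma^{t+1}\le\tau$. ∎

### A.3 The Square Grid (Theorem 2)

**Loss.** Given $p$, put $x_s=M^2p(s)$ and $j_s=\lfloor\sqrt{x_s}\rfloor$. Draw a single $u$ uniformly from $[0,1)$. Set $y_s=j_s+1$ if $u<(x_s-j_s^2)/(2j_s+1)$, and $y_s=j_s$ otherwise.

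Then $\mathbb Ey_s^2=x_s$, and $y$ takes at most $n+1$ values. Since $|y_s-\sqrt{x_s}|\le1$, we have $|\|y\|_2-M|\le\sqrt n$. Let $Y=\|y\|_2^2$, so that $\mathbb EY=M^2$, and define
$$w(b')=M^{-2}\,\mathbb E\big[Y\,\mathbf 1\{y\ne0,\ b^y=b'\}\big].$$
Then $\sum_{b'}w(b')b'(s)=\mathbb Ey_s^2/M^2=p(s)$, so $w\in W(p)$.

Coordinates with $x_s=0$ have $y_s=0$ and can be omitted. We obtain
$$M^2\ell(p,w)=\sum_s\mathbb E\Big[y_s^2\ln\frac{y_s^2}{x_s}\Big]-\mathbb E\Big[Y\ln\frac{Y}{M^2}\Big]\le\sum_s\frac{\operatorname{Var}(y_s^2)}{x_s}.$$
Here we used $\ln t\le t-1$ for the first term and Jensen's inequality for the second. Writing $x=x_s$ and $j=j_s$,
$$\operatorname{Var}(y_s^2)=(x-j^2)\big((j+1)^2-x\big)=x-\big(x-j(j+1)\big)^2\le x.$$
Hence $\ell(p,w)\le n/M^2=1/r^2$.

**Size.** The cubes $y+[0,1)^n$ are disjoint. They lie in the nonnegative orthant between the radii $\max(0,r-1)\sqrt n$ and $(r+2)\sqrt n$. The Euclidean unit ball has volume at most $(2\pi e/n)^{n/2}$, so
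$$|\mathcal G_r|\le(\pi e/2)^{n/2}\cdot3n(r+2)^d\le 6.21\cdot(2\cdot2.07)^d(r+2)^d\le(26(r+2))^d.$$

**Tightness.** The assumptions give $r\ge\sqrt2$, so
$$26(r+2)\le26(1+\sqrt2)r\le45\sqrt\tau/\varepsilon.$$
A maximal entropy rule on a superset of $\mathcal G_r$ loses at most $1/r^2$ at every posterior. Theorem 1 bounds the gap by $\sqrt{\tau/(2r^2)}=\varepsilon$. ∎

### A.4 Choice of Weights (Theorem 3)

**The values.** Identify $z\in\mathcal P^k$ with its product distribution on $X^k$, and write $P=p^{\otimes k}$. Since $\mathcal P$ contains the point masses, $\mathcal B_1$ consists of these products and $b_{\rm init}$. The weights of a posterior never use $b_{\rm init}$, whose support is disjoint from $X^k$.

For a distribution $q$ on $X^k$, let $\phi(q)=\max_Lq(L)$, where $L$ ranges over the actions. Then
$$Q^*(z,L)=(1-\gamma)z(L)+\gamma\phi(z).$$
The posterior of $z$ is $z$ itself. By strict concavity of $h$, ETIB represents it by the point mass at $z$. Thus ETIB, and therefore OTIB, agrees with $Q^*$ at all products.

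The posterior of $b_{\rm init}$ is $P$. At $b_{\rm init}$ we get $Q^*=\gamma\phi(P)\le e^{-k\theta}$, while both bounds have the form
$$\gamma(1-\gamma)\phi(P)+\gamma^2\,\mathbb E_{z\sim w}\phi(z).\tag{4}$$
ETIB uses a $w\in W(P)$ of minimal loss, and OTIB minimizes (4) over $W(P)$. By soundness, (4) is a lower bound for any rule that uses $w$ at the first step.

**The information in a hint.** By linear programming duality, there is a vector $\psi\in\mathbb R^X$ with $\psi\cdot p=\ell^*$ and $\psi\cdot q\le D(q\|p)$ for all $q\in\mathcal P$. Hence
$$D(z\|P)=\sum_iD(z_i\|p)\ge\Psi(z):=\sum_i\psi\cdot z_i.$$

Take any $w\in W(P)$, and draw $z\sim w$ and then $x\sim z$. Then $x\sim P$, and $\Psi(z)=\mathbb E[\sum_i\psi(x_i)\mid z]$. So $\Psi(z)$ has mean $k\ell^*$ and variance at most $k\operatorname{Var}_p(\psi)$. Therefore
$$\Psi(z)/k\to\ell^*\quad\text{in probability, uniformly over }w\in W(P).\tag{5}$$

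The mean also shows that $\ell(P,w)\ge k\ell^*$, and a product of optimal weights attains equality. Thus $J_{\rm ETIB}=\gamma^2k\ell^*$. Moreover, $D(z\|P)=\Psi(z)$ almost surely under the ETIB weights.

**The value of a hint.** Fix $z$ and draw $x\sim z$. Then $\ln(z(x)/P(x))$ has mean $D(z\|P)$ and variance at most $Ck$, where $C$ depends only on $\mathcal P$ and $p$. Fix $\delta>0$ and apply Chebyshev's inequality.

- If $D(z\|P)\ge k(\theta+\delta)$, the set $L=\{x:z(x)\ge e^{k\theta}P(x)\}$ is an action. It shows that $\phi(z)\ge1-C/(k\delta^2)$.
- If $D(z\|P)\le k(\theta-2\delta)$, every action satisfies $z(L)\le e^{k(\theta-\delta)}P(L)+C/(k\delta^2)$. So $\phi(z)\le e^{-k\delta}+C/(k\delta^2)$.

If $\theta>\ell^*$, then (5) and the second case give $\mathbb E\phi(z)\to0$ under the ETIB weights. This proves part 1.

If $\theta<\ell^*$, then (5) and the first case give $\mathbb E\phi(z)\to1$ uniformly in $w$. Hence $Q_{\rm OTIB}\to\gamma^2$. Part 2 now follows from $\mathrm{kl}(u\|v)\ge u\ln(1/v)-\ln2$.

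Under $\nu^{\otimes k}$, the law of large numbers gives $D(z\|P)/k\to\ell(p,\nu)$. The first case then proves part 3. ∎

### A.5 Choice of Points (Theorem 4)

**The POMDP.** The state never changes, and both actions and observations are vectors in $\{\pm1\}^n$. Let $\eta=\varepsilon/\sqrt\tau$. In state $s$, observation $o$ has probability $2^{-n}(1+\eta o_s)$, whatever the action. All unit beliefs are one-step beliefs, so every point set contains them.

Let $C$ be the set of beliefs with all entries at least $1/(2n)$. For $c\in C$, consider the reward function
$$R_c(s,a)=\tfrac12+\tfrac14(a_s-a\cdot c)\in[0,1].$$

**Claim.** *If $Q_{\rm opt}-Q^*\le\varepsilon$ at belief $c$ under reward $R_c$, then at least $(\sqrt\tau/(384e))^d$ points of $\mathcal B$ lie within $\ell_1$-distance $48\varepsilon$ of $c$.*

The claim gives part 2. For part 1, draw $c$ uniformly from $C$, which has volume $2^{-d}/d!$. A given point lies within $48\varepsilon$ of $c$ with probability at most $(192\varepsilon)^d$. Taking expectations,
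$$|\mathcal B|\,(192\varepsilon)^d\ge\big(\sqrt\tau/(384e)\big)^d,$$
which implies part 1. We prove the claim in three steps.

**Step 1: the fixed point equation.** Subtract $\frac12$ from all rewards, and hence from all values. The best immediate reward is then $\rho(b)=\frac14\|b-c\|_1$. Write $b_o$ for the posterior and
$$(\mathsf PF)(b)=\sum_o\Pr(o\mid b)F(b_o).$$
The posteriors average to $b$, so $\mathsf PF\ge F$ for convex $F$.

Since the dynamics ignore the action, $Q_{\rm opt}(b,a)=(1-\gamma)R(b,a)+\gamma f(b)$ for some function $f$. Repeating one action earns $\rho(b)$, so soundness gives $f\ge\rho$. Define the convex function
$$g(p)=\min_{w\in W(p)}\sum_{b'}w(b')f(b').$$
Equation (1) becomes
$$f=(1-\gamma)\mathsf P\rho+\gamma\mathsf Pg\ge(1-\gamma)\rho+\gamma\mathsf Pg.\tag{6}$$
In particular, $Q_{\rm opt}(c,a)=\gamma f(c)\ge\gamma^2g(c)$.

Each state's observation distribution has divergence at most $\eta^2$ from the uniform distribution. So $t$ observations have mutual information at most $t\eta^2$ with the state. If $c_t$ is the true belief after $t$ steps from $c$, Pinsker's inequality gives $\mathbb E\|c_t-c\|_1\le\eta\sqrt{2t}$. By Jensen's inequality,
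$$Q^*(c,a)=(1-\gamma)\sum_t\gamma^t\,\mathbb E\rho(c_t)\le\tfrac14\eta\sqrt{2\tau}<\varepsilon/2.$$
The hypothesis of the claim and $\gamma^2\ge\frac14$ now give $g(c)\le6\varepsilon$.

**Step 2: assigning slopes to points.** Consider slopes $\alpha\in[-\frac18,\frac18]^d$, extended by $\alpha_n=0$. For $b\in\mathcal B$, let $K_b$ be the set of slopes for which $b$ minimizes $f(b')-\alpha\cdot b'$ over $\mathcal B$. These sets are compact and convex, and they cover a cube of volume $4^{-d}$.

Fix $b$ with $K_b\ne\emptyset$. For every $\alpha\in K_b$ and every belief $p$,
$$g(p)\ge f(b)+\alpha\cdot(p-b).\tag{7}$$
Take $p=c$ and use $|\alpha\cdot(c-b)|\le\rho(b)/2$. This gives $f(b)-\rho(b)/2\le6\varepsilon$. Since $f\ge\rho\ge0$, we conclude that
$$\|b-c\|_1\le48\varepsilon,\qquad f(b)-\rho(b)\le6\varepsilon.\tag{8}$$
Every entry of $b$ is therefore at least $1/(2n)-24\varepsilon\ge1/(4n)$. The largest entry is at least $1/n\ge2^{-d}$, so $\prod_sb(s)\ge(8n)^{-d}$.

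**Step 3: each point receives few slopes.** Equations (6) and (8) give $(\mathsf Pg)(b)-f(b)\le6\varepsilon/\tau$. Bayes' rule gives
$$\Pr(o\mid b)\big(b_o(s)-b(s)\big)=2^{-n}\eta\,b(s)(o_s-b\cdot o).$$
Apply (7) to each posterior with its best slope. With $o$ uniform on $\{\pm1\}^n$,
$$\frac{6\varepsilon}{\tau}\ge\eta\,\mathbb E\max_{\alpha\in K_b}\sum_{s=1}^no_s\,b(s)(\alpha_s-\alpha\cdot b).$$

Moving the average over $o_n$ inside the maximum removes the last term and can only decrease the right-hand side. Let $\bar b$ consist of the first $d$ entries of $b$, and put $A=\operatorname{diag}(\bar b)-\bar b\bar b^{\top}$. Then, with $o$ uniform on $\{\pm1\}^d$,
$$\mathbb E\max_{y\in AK_b}o\cdot y\le6/\sqrt\tau.$$
We have $\det A=\prod_{s=1}^nb(s)\ge(8n)^{-d}$. Lemma 1 and (3) yield
$$\operatorname{vol}K_b\le(8n)^d\,\frac{(12/\sqrt\tau)^d}{d!}\le\Big(\frac{96e}{\sqrt\tau}\Big)^d.$$
Covering volume $4^{-d}$ thus takes at least $(\sqrt\tau/(384e))^d$ nonempty sets $K_b$. By (8), the corresponding points lie within $48\varepsilon$ of $c$. ∎

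### A.6 Regular Grids (Theorem 5, Part 1)

Put $\beta=\gamma^2/(1-\gamma^2)\ge\tau/3$ and $\lambda=\min\{1/(2m),1/\beta\}$.

**The POMDP.** Use the states $G,F,G',F',\dagger$, and make any further states unreachable. The observation tells which of $\{G,F\}$, $\{G',F'\}$ and $\{\dagger\}$ contains the state. State $\dagger$ is absorbing with reward 0, and the others have reward 1. Every action moves $G$ to $G'$ and $F$ to $F'$.

A *restart* draws the state from $p=(1-\lambda)\mathbf e_G+\lambda\mathbf e_F$. There are two actions:

- *Keep* restarts from $G'$ and moves $F'$ to $\dagger$.
- *Swap* moves either primed state to $\dagger$ with probability $\lambda$, and restarts otherwise.

**The error.** Let $U=\max_a\min_{w\in W(p)}\sum_{b'}w(b')Q_{\rm opt}(b',a)$. For beliefs $b$ on $\{G',F'\}$, the two actions have values
$$1-\gamma+\gamma b(G')U\qquad\text{and}\qquad1-\gamma+\gamma(1-\lambda)U.$$
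Both are affine in $b$, so interpolation preserves them. For beliefs on $\{G,F\}$, it follows that
$$Q_{\rm opt}(b,a)=1-\gamma^2+\gamma^2U\big(1-\min\{b(F),\lambda\}\big).$$

A grid point with $b'(F)>0$ has $b'(F)\ge1/m$. So every $w\in W(p)$ puts mass at most $m\lambda\le\frac12$ on such points. Hence $U\ge1-\gamma^2+\gamma^2U(1-\lambda/2)$, that is,
$$U\ge\frac{1}{1+\beta\lambda/2}.$$
The same calculation without interpolation shows that the true value of $p$ is $1/(1+\beta\lambda)$.

Since $\beta\lambda\le1$, these values differ by at least $\beta\lambda/6$. The error at $(\mathbf e_{G'},\text{keep})$ is $\gamma$ times this difference, and hence at least $\min\{\tau/(72m),1/12\}$. As $\varepsilon<1/12$, the statement follows. ∎

### A.7 Sawtooth Weights (Theorem 5, Part 2)

**The POMDP.** For $\xi\in[-1,1]^d$, set $\xi_0=\xi_n=0$ and define the belief
$$c^\xi(s)=\frac1n+\frac{\xi_s-\xi_{s-1}}{10n}.$$
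These beliefs form a parallelotope $C$ of volume $(5n)^{-d}$, and their entries lie in $[0.8/n,\,1.2/n]$. Put $v=1.2/n$. There is one observation, and there are two kinds of action:

- Guessing $s$ leaves the state unchanged, and pays 1 in state $s$ and 0 elsewhere.
- Action $\xi\in\{\pm1\}^d$ pays $v$ and, with probability $\frac12$, redraws the state from $c^\xi$.

The set $C$ is invariant under all actions, and no action has expected reward above $v$ on $C$. Thus $Q^*(b,\xi)=v$ for $b\in C$.

Let $E(b,\xi)=Q_{\rm saw}(b,\xi)-v$, which is nonnegative everywhere by soundness. From $\mathbf e_s$, the agent can play $\xi$ and then guess $s$ forever, so
$$E(\mathbf e_s,\xi)\ge\gamma\Big(\frac12-\frac{0.8}{n}\Big)\ge\frac1{20}.$$

**Following a trajectory.** Let $T=\lceil\tau\rceil$, so that $\gamma^T\ge\gamma^{1/(1-\gamma)}\ge\frac14$. Fix $q_0\in C$ and actions $\xi^0,\dots,\xi^T\in\{\pm1\}^d$. The true beliefs are $q_t=\frac12(q_{t-1}+c^{\xi^{t-1}})$.

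Starting from $b_0=q_0$, put $p_t=\frac12(b_{t-1}+c^{\xi^{t-1}})$. Take sawtooth weights for $p_t$ that attain the minimum in (1) for next action $\xi^t$. They put mass $1-\mu_t$ on one point $b_t\in\mathcal B$ and mass $\mu_t$ on unit beliefs. Then
$$E(b_{t-1},\xi^{t-1})\ge\gamma\Big[(1-\mu_t)E(b_t,\xi^t)+\frac{\mu_t}{20}\Big].$$
Iterating gives
$$\varepsilon\ge E(q_0,\xi^0)\ge\frac1{80}\Big(1-e^{-\sum_{t=1}^T\mu_t}\Big).$$
Since $80\varepsilon\le\frac12$, we get $\sum_t\mu_t\le160\varepsilon$.

Moreover, $\|b_t-p_t\|_1\le2\mu_t$, so $\|b_t-q_t\|_1\le2\mu_t+\frac12\|b_{t-1}-q_{t-1}\|_1$. Summing over $t$,
$$\sum_{t=1}^T\min_{b\in\mathcal B}\|q_t-b\|_1\le4\sum_{t=1}^T\mu_t\le640\varepsilon.\tag{9}$$

**Averaging.** Now draw $q_0$ uniformly from $C$, and draw the sign vectors independently and uniformly. The average of a uniform point of $[-1,1]$ and an independent random sign is again uniform. So every $q_t$ is uniform on $C$.

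Let $\delta=|\mathcal B|^{-1/d}/(20e)$. By (3), the probability that $q_t$ lies within $\delta$ of $\mathcal B$ is at most $|\mathcal B|(10e\delta)^d\le\frac12$. Taking expectations in (9) gives $\tau\delta/2\le640\varepsilon$. Therefore
$$|\mathcal B|\ge\Big(\frac{\tau}{25600e\,\varepsilon}\Big)^d\ge(\kappa\tau/\varepsilon)^d.\qquad∎$$
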